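# Bunching with an Unknown Outcome Scale Identifies Only the Sign of the Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caetano, Caetano, Goff and Nielsen (2025) identify the marginal effect of an endogenous treatment at a bunching point when the untreated outcome is a selection term plus an independent error. We show that it is not enough for this structure to hold after an unknown increasing transformation of the outcome. Suppose the outcome distributions at and next to the bunching point have positive continuous densities, are strictly ordered, and satisfy a boundedness and an integrability condition. Then the sharp identified set is a half-line: the selection bias has a known sign and an arbitrary size. If the data also satisfy the original model and two tail conditions, every point of the half-line is attained exactly by a transformation arbitrarily close to the identity on any given bounded range. The reason is that every selection density in a large class fits the data on some scale, which is unique under a tail condition. We also derive sharp closed-form bounds under restrictions on the hazard rate of selection.

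## 1 Introduction

This paper shows that the bunching design of Caetano, Caetano, Goff and Nielsen (2025, henceforth CCGN) depends on knowing the scale on which selection enters the outcome. Without that knowledge, and under regularity conditions on the data, the design reveals the direction of the selection bias and nothing about its size.

The treatment has a mass point at zero and a density to its right. We keep CCGN's example, in which the treatment is daily cigarettes during pregnancy and the outcome is birth weight. CCGN split the outcome of nonsmokers into a selection term and an error, which they assume to be independent. Deconvolution gives the density of the selection term, and its value at the endpoint gives the bias. No distribution is parametrized. Independence, however, refers to a particular scale: if it holds for weight, it will typically fail for log weight. The natural improvement is to require it only on some unknown scale, much as changes-in-changes does for difference-in-differences (Athey and Imbens, 2006). We show that this improvement is unavailable.

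The argument rests on an exchange between the scale of the outcome and the distribution of selection. Take any selection density that is bounded, and is continuous and positive on an interval starting at zero that carries all its mass. If the outcome densities are continuous and positive and the model fits the data at all, there is a scale on which this density fits exactly (Theorem 3.1). Under a tail condition the scale is unique. Fixing the scale therefore does the work of a distributional assumption on selection.

Three consequences follow. First, under our regularity conditions, the identified set for the average marginal effect is a half-line (Theorem 4.1). Each point in it comes from a model with linear selection in which all of CCGN's identifying assumptions hold for the transformed outcome.

Second, knowing the scale approximately does not help. Suppose the data satisfy CCGN's model and two tail conditions, as with normal errors and truncated normal selection. Then every size of the bias is exactly compatible with a scale as close as we like to the recorded one on any bounded range (Theorem 4.2). For smooth data, this closeness extends to any number of derivatives.

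Third, restrictions on selection can replace knowledge of the scale. A monotone or bounded hazard rate gives sharp bounds that need no deconvolution (Theorem 5.1). Linear selection with a known latent treatment distribution gives point identification, under the same tail condition as uniqueness (Corollary 5.1).

The design we study descends from the exogeneity test of Caetano (2015). Caetano, Caetano and Nielsen (2024) identify effects in a linear model by restricting the latent treatment distribution, and Caetano, Caetano, Nielsen and Techio (2024) obtain bounds from shape restrictions. Both take the outcome scale as given. Blomquist et al. (2021) and Bertanha et al. (2023) prove non-identification for the earlier bunching designs, which concern elasticities at kinks. Roth and Sant'Anna (2023) study sensitivity to scale in difference-in-differences, and Ridder (1990) and Horowitz (1996) identify unknown transformations using covariates. Changing a density near one point is a standard route to *approximate* observational equivalence (e.g. Donoho, 1988). Here the scale absorbs the change, and the equivalence is exact.

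Our main equation describes a standing wave of a monotone recursion. A monotone solution can be obtained by the method of Weinberger (1982), in the form given by Yagisita (2008, Proposition 2). We need a smooth and strictly increasing solution that produces a prescribed bias, so we argue directly. The uniqueness proofs of Diekmann and Kaper (1978) and Carr and Chmaj (2004) linearize at the unstable state, where our nonlinearity can have infinite slope. The equation also asks for an autonomous flow that carries one distribution to another at an independent random time. De Nitti and Fernández-Real (2024) treat a fixed time, at which the flow is not unique. Cox et al. (2011) and Ekström et al. (2013) treat diffusions, the former at exponential times, which are also the explicit case here.

Section 2 sets up the model, and Section 3 establishes the exchange. Section 4 derives the identified set, Section 5 adds restrictions on selection, and Section 6 concludes. Proofs are in Appendix A.

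## 2 The bunching design with an unknown scale

### 2.1 Parameter of interest and model

We observe $X=\max\{X^*,0\}$ and $Y=Y(X)$, where $X^*$ is the selection variable and $Y(x)$ is the potential outcome. Let $p=P(X=0)$, and let $F_0$ be the distribution function of $Y$ given $X=0$. For $x>0$, let $Q(\tau|x)$ be the conditional quantile function of $Y$.

As in CCGN, $m(x)$ and $s(x)$ denote $E[Y|X=x]$ and $E[Y(0)|X=x]$, each less its limit at $0^+$. The average effect on the treated is $\mathrm{ATT}(x)=m(x)-s(x)$. The average marginal effect near the bunching point is

$$\mathrm{AME}=m'(0^+)+b,\qquad b:=-s'(0^+).\tag{1}$$

The slope $m'(0^+)$ is observed, so the question is what can be learned about $b$.

**Assumption 1.**

(i) $0<p<1$, $X$ has a continuous density $f_X$ on some interval $(0,\varepsilon]$, and $0<f_X(0^+)<\infty$.

(ii) As $x\downarrow0$, the law of $Y$ given $X=x$ converges weakly to a distribution $F_+$. Both $F_0$ and $F_+$ have continuous and strictly positive densities $f_0$ and $f_+$ on $\mathbb R$.

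Write $\kappa=f_X(0^+)/p$ and $\Delta=F_+-F_0$, and let $Y_+$ have distribution $F_+$. In the example, $F_0$ describes nonsmokers and $F_+$ describes mothers who smoke very little.

A *scale* is a $C^1$ bijection $\Lambda:\mathbb R\to\mathbb R$ with $\Lambda'>0$. Let $\mathcal G$ be the class of bounded probability densities $g$ that, for some $\bar u\in(0,\infty]$, are continuous and positive on $[0,\bar u)$ and zero elsewhere. We write $G$ for the distribution function, $\bar G=1-G$, and $h=g/\bar G$ for the hazard rate. We call $g$ *regular* if $\bar u=\infty$ and $h$ is bounded above and away from zero.

A *structure* is a joint law of $X^*$ and the potential outcomes with three properties.

- **(S1)** For a scale $\Lambda$ and a $C^1$ function $\sigma$ with $\sigma(0)=0$ and $\sigma'<0$,
$$\Lambda(Y(0))=\sigma(X^*)+\epsilon,\qquad \epsilon\text{ independent of }X^*.\tag{2}$$
- **(S2)** $X^*$ has a continuous density near zero, and $\sigma(X^*)$ given $X=0$ has a density $g\in\mathcal G$.
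- **(S3)** Given $X=x$, the variables $Y$ and $Y(0)$ have the same weak limit as $x\downarrow0$. The derivative $s'(0^+)$ exists and is finite.

A structure *rationalizes the data* if it reproduces the joint law of $(X,Y)$. Treatment effects are otherwise unrestricted. We take selection to be negative, as in the smoking example. The case $\sigma'>0$ implies $F_0>F_+$ instead of $F_0<F_+$, so the direction is identified, and that case is handled by replacing $Y$ with $-Y$.

When $\Lambda$ is the identity, (2) is a global version of CCGN's independence condition, and their argument gives $b=\kappa/g(0)$. Here $g(0)$ is the one-sided value that their change of variables requires. (For $g$ of bounded variation, the principal value of the Fourier integral in their Lemma 2 is the midpoint $g(0)/2$ of the jump.)

**Assumption 2.**

(i) $0<\Delta(y)/f_0(y)\le\bar C$ for all $y$ and some $\bar C<\infty$.

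(ii) Put $\Lambda_e(y)=\int_0^y f_0/\Delta$ and $Q(\cdot|0)=F_+^{-1}$. Each map $x\mapsto Q(\tau|x)$ is $C^1$ on $[0,\varepsilon]$. The functions $\Lambda_e(Q(\tau|0))$ and $\sup_{x\le\varepsilon}|\partial_x\Lambda_e(Q(\tau|x))|$ are integrable over $\tau\in(0,1)$.

Both parts concern observables. Part (i) says that the birth weights of nonsmokers stochastically dominate those of light smokers, by a margin bounded by a multiple of the density. It holds whenever (2) holds on the recorded scale with a hazard rate bounded away from zero, for instance with a log-concave $g\in\mathcal G$.

Part (ii) allows differentiation under expectations and makes $m$ continuously differentiable. It holds, for example, if the $Q(\cdot|x)$ are smooth location shifts of a normal distribution and $f_0/\Delta$ grows at most polynomially. This covers normal errors with exponential or truncated normal selection.

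### 2.2 Reducing the problem to one equation

By (S3), $\Lambda^{-1}(\epsilon)$ has distribution $F_+$. The outcome distribution at the bunching point therefore satisfies

$$F_0(y)=\int G\big(\Lambda(y)-\Lambda(y')\big)\,dF_+(y')\quad\text{for all }y.\tag{3}$$

For any increasing $\Lambda$, define

$$N(y)=\int_{-\infty}^y g\big(\Lambda(y)-\Lambda(y')\big)dF_+(y'),\qquad A(y)=\int_{-\infty}^y \bar G\big(\Lambda(y)-\Lambda(y')\big)dF_+(y').$$

The ratio $\bar h(y)=N(y)/A(y)$ is a weighted average of the hazard rate. Equation (3) says that $A=\Delta$. Differentiating (3) by dominated convergence gives

$$\Lambda'=\frac{f_0}{N}=\frac{\Lambda_e'}{\bar h}.\tag{4}$$

To a solution $(\Lambda,g)$ of (3) we attach the number

$$b(\Lambda,g)=\frac{\kappa}{g(0)}\int\frac{f_+}{\Lambda'}\,dy=\kappa\int\frac{\Delta f_+}{f_0}\,\frac{\bar h}{h(0)}\,dy.\tag{5}$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold.*

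*(a) Every structure that rationalizes the data solves (3) and has $b\ge b(\Lambda,g)>0$. Equality holds if $1/\Lambda'$ is bounded, and in particular if $h$ is bounded.*

*(b) Every solution of (3) with regular $g$ comes from a structure that rationalizes the data and has $b=b(\Lambda,g)$. In this structure, $\sigma$ is linear and each $Y(x)$ is a nondecreasing function of $Y(0)$. The outcome $\Lambda(Y)$ satisfies Assumptions 1–4 of CCGN. The recorded outcome $Y$ satisfies all of them except possibly the independence condition 4(iii).*

We call the structures in part (b) *linear structures*. All the alternative explanations of the data constructed in Section 4 are of this kind.

## 3 Exchanging the scale for the distribution of selection

Uniqueness of the scale will require one more condition.

**Assumption 3.** $\limsup_{y\to-\infty}F_0(y)/F_+(y)<1$.

In the example, very low birth weights must be proportionally rarer among nonsmokers than among light smokers. The condition is invariant to the scale. It holds whenever (2) holds with a log-concave error density, because $F_0/F_+$ is then nondecreasing and below one.

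**Theorem 3.1.** *Under Assumption 1(ii), the following are equivalent.*

*(a) Equation (3) holds for some $g\in\mathcal G$ and some scale.*

*(b) $F_0<F_+$ everywhere, and $\int_{-\infty}^0 f_0/F_+\,dy=\infty$.*

*(c) For every $g\in\mathcal G$, equation (3) holds for some scale $\Lambda_g$.*

*If these statements and Assumption 3 hold, then $\Lambda_g$ is unique up to an additive constant.*

Statement (b) thus contains everything that (3) implies about the data. Once it holds, the distributions of birth weight cannot tell us whether selection is uniform, exponential or bimodal. The exponential case is explicit: if $h\equiv1$, then (4) gives $\Lambda_g=\Lambda_e$.

## 4 The identified set

### 4.1 Unrestricted scales

**Theorem 4.1.** *Under Assumptions 1 and 2, the set of values of AME over all structures that rationalize the data is*

$$\big(m'(0^+),\ \infty\big).$$

*Every value in this set is attained by a linear structure.*

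The conclusion of CCGN's Lemma 1, which signs the bias, survives the loss of the scale. No further information about the bias does.

Their estimates imply a regression slope of about $-17$ grams per cigarette and a marginal effect of about $-8$ grams. Suppose these were population values and Assumptions 1 and 2 held. With an unknown scale we could still conclude that the marginal loss is below 17 grams. We could not conclude that there is a loss at all.

*Remark 4.1 (Known distribution of $X^*$).* The set does not shrink if we know the density of $X^*$ on $(-\infty,0]$, provided it is positive, continuous and equal to $f_X(0^+)$ at zero. In a linear structure, give $X^*$ this density and replace $\sigma(x)$ for $x\le0$ by $G^{-1}(1-F_{X^*}(x)/p)$. This preserves $g$, $\sigma'(0)$, the data and $b$.

### 4.2 Scales close to the recorded one

One might hope that distant values of $b$ require implausible scales. The next result starts from data that satisfy the model on the recorded scale and shows otherwise.

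**Theorem 4.2.** *Suppose Assumptions 1–3 hold. Suppose also that (3) holds with $\Lambda(y)=y$ and a density $g_0\in\mathcal G$ that is continuous on $[0,\infty)$ and satisfies $g_0(u)\le Ce^{-\lambda u}$ for some $C,\lambda>0$.*

*For every $b>0$, there is a sequence of linear structures that rationalize the data, each with $\mathrm{AME}=m'(0^+)+b$, such that $g_n\to g_0$ in $L^1$ and*

$$\Lambda_n(y)\to y,\qquad \Lambda_n'(y)\to1\qquad\text{uniformly on compact sets.}$$

*If $f_0$ and $f_+$ are $C^\infty$, and $g_0$ is $C^\infty$ on $[0,\infty)$ with bounded derivatives, then all higher derivatives of $\Lambda_n$ tend to zero uniformly on compact sets.*

In the example, take a weighing device that is accurate to one part in a million between 0 and 10 kilograms. Allowing independence to hold for the readings of some such device, instead of for true weight, already leaves the size of the bias unrestricted.

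The restriction to compact sets is needed for some error distributions and not for others. Let $b_0=\kappa/g_0(0)$ be the bias on the recorded scale.

**Proposition 4.1.** *Maintain the assumptions of Theorem 4.2, without the final smoothness conditions.*

*(i) Suppose $F_+(y-w)/F_+(y)\to0$ as $y\to-\infty$ for every $w>0$, as with normal errors. Every structure that rationalizes the data with $\sup_{\mathbb R}|\log\Lambda'|\le\eta$ has $|\log(b/b_0)|\le2\eta$.*

*(ii) Suppose $\log f_+$ is Lipschitz, as with logistic errors, and $g_0$ is exponential. Then the sequence in Theorem 4.2 can be chosen with $\sup_{\mathbb R}|\Lambda_n'-1|\to0$.*

With normal errors, approximate knowledge of the scale is therefore informative if it extends to arbitrarily extreme outcomes, and uninformative if it covers only a bounded range.

The proof of Theorem 4.2 changes $g_0$ sharply near zero. No sharp change is needed when selection is weak relative to the error.

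**Proposition 4.2.** *Let $f_+$ be bounded, continuous and positive, and let $g_0$ and $g$ be regular densities with the same mean. For $\rho>0$, put $g^\rho=g(\cdot/\rho)/\rho$, and define $g_0^\rho$ likewise. Let $f_0$ be the convolution of $f_+$ and $g_0^\rho$, and let $(\Lambda_\rho,g^\rho)$ solve (3). As $\rho\downarrow0$, $\Lambda_\rho'\to1$ uniformly on compact sets, and*

$$\frac{b(\Lambda_\rho,g^\rho)}{b(\mathrm{id},g_0^\rho)}\to\frac{g_0(0)}{g(0)}.$$

Such scales $\Lambda_\rho$ exist by Theorem 3.1. Under weak selection, every fixed regular shape fits on an almost linear scale, while the implied biases remain far apart in relative terms.

## 5 Identification from restrictions on selection

Equation (5) suggests restricting the hazard rate. For $x\le0$, when $X^*$ has a density,

$$h(\sigma(x))=\frac{f_{X^*}(x)}{F_{X^*}(x)\,|\sigma'(x)|}.$$

For instance, $h$ is nondecreasing if $\sigma$ is linear and $F_{X^*}$ is log-concave. Define the observable quantity

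$$B=\frac{f_X(0^+)}{P(X=0)}\int\big(F_+(y)-F_0(y)\big)\frac{f_+(y)}{f_0(y)}\,dy .$$

**Theorem 5.1.** *Under Assumptions 1 and 2, the sharp identified set for $b=\mathrm{AME}-m'(0^+)$ is:*

*(i) $[B,\infty)$, if $h$ is required to be nondecreasing, or if $g$ is required to be log-concave;*

*(ii) $(0,B]$, if $h$ is required to be nonincreasing, or if $g$ is required to be log-convex on $[0,\infty)$;*

*(iii) $(B/\Gamma,\ \Gamma B)$, if we require $1/\Gamma\le h(u)/h(0)\le\Gamma$ on $[0,\bar u)$ for a given $\Gamma>1$.*

Part (iii) gives a sensitivity analysis that involves neither a choice of scale nor a deconvolution. For $\Gamma=1$, Lemma 1 and (5) give $b=B$. More generally, the uniqueness in Theorem 3.1 turns a known latent distribution into point identification.

**Corollary 5.1.** *Suppose Assumptions 1 and 3 hold, and the data come from a structure with linear $\sigma$. If the law of $X^*$ given $X=0$ is known, then $\Lambda$ is identified up to an affine map. The law of $Y(0)$ given $X=x$ is identified for all $x>0$, and hence so are AME and, where it exists, $\mathrm{ATT}(x)$.*

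A normal $X^*$ is an example, since its parameters are determined by its positive part. Relative to Caetano, Caetano and Nielsen (2024), the corollary dispenses with a known scale and with linear treatment effects. In return, it requires an independent error and the whole latent distribution.

## 6 Concluding remarks

CCGN identify the selection bias without a distributional assumption by fixing the scale on which the error is independent. Under our regularity conditions, that choice accounts for everything the design says about the size of the bias. When the data satisfy their model and our tail conditions, an arbitrarily small doubt about the scale on a bounded range leaves only the sign. Researchers who are unsure of the scale can instead restrict the hazard rate of selection and report the bounds of Theorem 5.1.

Our results allow unrestricted heterogeneity in treatment effects, as CCGN do. Exactly constant effects on the transformed scale would give a transformation model of the kind studied by Horowitz (1996). With controls, the results apply within each cell if the scale may differ across cells. We leave open whether a scale common to several cells is identified, as well as inference on $B$.

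# Appendix

## A Proofs

Throughout, we normalize $\Lambda(0)=0$, write $F=F_+\circ\Lambda^{-1}$ and $f=F'$, and put $(F*G)(t)=\int F(t-u)\,dG(u)$.

### A.1 Proof of Lemma 1

(a) Equation (3) was derived in the text. By (S2) and a change of variables, $\beta:=-\sigma'(0)=\kappa/g(0)$. For $x>0$,

$$-\frac{s(x)}{x}=E\left[\frac{\Lambda^{-1}(\epsilon)-\Lambda^{-1}(\epsilon+\sigma(x))}{x}\right].$$

The integrand is positive and converges to $\beta/\Lambda'(\Lambda^{-1}(\epsilon))$. Fatou's lemma gives $b\ge b(\Lambda,g)$, and dominated convergence gives equality if $1/\Lambda'$ is bounded. By (4), $1/\Lambda'\le\bar C\sup h$.

(b) Put $\beta=\kappa/g(0)$. Let $X^*$ have the law of $X$ on $(0,\infty)$ and the density $p\beta g(-\beta x)$ on $(-\infty,0]$. This density is continuous at zero, because $p\beta g(0)=f_X(0^+)$. Let $\epsilon\sim F$ be independent of $X^*$, and set

$$Y(0)=\Lambda^{-1}(\epsilon-\beta X^*),\qquad Y(x)=Q\big(F(\Lambda(Y(0))+\beta x)\,\big|\,x\big)\quad(x>0).$$

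Given $X=x>0$, we have $Y=Q(F(\epsilon)|x)$ with $F(\epsilon)$ uniform. Given $X=0$, $Y\sim F_0$ by (3). So the data are reproduced.

By (4), $\Lambda'$ lies between two positive multiples of $\Lambda_e'$, and $(\Lambda^{-1})'$ is bounded. Assumption 2(ii) and dominated convergence then show that $E[Y|X=x]$ and $E[\Lambda(Y)|X=x]$ extend to $C^1$ functions on $[0,\varepsilon]$. Their limits at zero are $E[Y_+]$ and $E[\epsilon]$.

The selection function of $\Lambda(Y)$ is $-\beta x$. That of $Y$ is $s(x)=E[\Lambda^{-1}(\epsilon-\beta x)-\Lambda^{-1}(\epsilon)]$, which is $C^1$ with $s'<0$ and $-s'(0)=b(\Lambda,g)$. Together with the continuity of $f_{X^*}$, these facts give (S1)–(S3), and CCGN's Assumptions 1–3 for both outcomes.

Their condition 4(i) holds because $f_0$ exists. Condition 4(ii) holds because $Q(F(\epsilon)|x)\to\Lambda^{-1}(\epsilon)$ and the conditional means converge. For $\Lambda(Y)$, the residual at the bunching point is $\epsilon-E[\epsilon]$, which gives 4(iii). ∎

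### A.2 Auxiliary lemmas

The first lemma solves (3) together with one scalar constraint. It assumes that $\Delta>0$ and that $\Lambda_e$ maps onto $\mathbb R$. This follows from Assumption 2(i). It also follows from Theorem 3.1(b), since $\Lambda_e'\ge f_0/F_+$ and $\Lambda_e'\ge f_0/(1-F_0)$.

For $0<c\le C$, let $\mathcal S(c,C)$ be the set of functions $\Lambda$ with $\Lambda(0)=0$ and

$$\frac1C\le\frac{\Lambda(y)-\Lambda(y')}{\Lambda_e(y)-\Lambda_e(y')}\le\frac1c\qquad\text{for all }y'<y.$$

This set is convex, and it is compact under locally uniform convergence by the Arzelà–Ascoli theorem.

**Lemma 2.** *Suppose Assumption 1(ii) holds, $\Delta>0$ and $\Lambda_e$ is onto. Let $h_a(u)\in[c,C]$ be continuous in $(a,u)\in[a_-,a_+]\times[0,\infty)$, and let $g_a$ be the density with hazard rate $h_a$. Let $\Psi$ be continuous on $\mathcal S(c,C)\times[a_-,a_+]$, with $\Psi(\cdot,a_-)\ge0\ge\Psi(\cdot,a_+)$. Then there is a pair $(\Lambda,a)$ such that $\Lambda$ is a scale, $(\Lambda,g_a)$ solves (3), and $\Psi(\Lambda,a)=0$.*

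*Proof.* Form $N$, $A$ and $\bar h_{\Lambda,a}=N/A\in[c,C]$ from $(\Lambda,g_a)$. They are jointly continuous in $(y,\Lambda,a)$ by dominated convergence. Let $\Pi$ be the projection onto $[a_-,a_+]$. The map

$$(\Lambda,a)\mapsto\left(\int_0^{\,\cdot}\frac{\Lambda_e'}{\bar h_{\Lambda,a}}\,dy,\ \ \Pi\big(a+\Psi(\Lambda,a)\big)\right)$$

sends $\mathcal S(c,C)\times[a_-,a_+]$ continuously into itself. It has a fixed point by the Schauder–Tychonoff theorem.

At the fixed point, $\Psi>0$ would force $a=a_+$ and $\Psi<0$ would force $a=a_-$. Both contradict the sign conditions, so $\Psi=0$.

Moreover, $\Lambda$ is a scale and $\Lambda'N=\Lambda_e'A$. Since $A(y)=F_+(y)-\int G_a(\Lambda(y)-\Lambda(y'))dF_+(y')$,

$$A'=f_+-\Lambda'N=f_+-\Lambda_e'A,\qquad\text{while}\qquad\Delta'=f_+-\Lambda_e'\Delta .$$

Thus $A-\Delta$ is a constant multiple of $e^{-\Lambda_e}$. As $y\to-\infty$, $|A-\Delta|\le F_+\to0$, so the constant is zero. Hence $A=\Delta$, which is (3). ∎

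**Lemma 3.** *Suppose Assumption 1(ii) and statement (b) of Theorem 3.1 hold. Let $(\Lambda_n,g_n)$ solve (3), with $g_n\in\mathcal G$, $g_n\le M$, and $g_n\to g\in\mathcal G$ in $L^1$. Along a subsequence, $\Lambda_n$ converges in $C^1_{\rm loc}$ to a scale $\Lambda$ such that $(\Lambda,g)$ solves (3).*

*Suppose further that $f_0,f_+\in C^\infty$ and $g_n=\tilde g_n+\gamma_n$. Here each derivative of $\tilde g_n$, including order zero, is bounded on $[0,\infty)$ uniformly in $n$, and the $\gamma_n$ are supported in $[0,1]$ with uniformly bounded variation. Then the convergence holds in $C^k_{\rm loc}$ for every $k$.*

*Proof.* Let $K=F_+\circ F_0^{-1}$, extended continuously to $[0,1]$. On $(0,1)$ it is $C^1$, with $K'>0$ and $K(v)>v$. Equation (3) is equivalent to

$$F=K(F*G).\tag{6}$$

By Helly's theorem, a subsequence of $F_n=F_+\circ\Lambda_n^{-1}$ converges pointwise to a nondecreasing function $F$. Then $F_n*G_n\to F*G$ pointwise, so $F$ satisfies (6). Because $G$ has a density, $F*G$ is continuous, and so is $F$. Both convergences are therefore locally uniform.

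The limits $F(\pm\infty)$ are fixed points of $K$, and $F(0)=F_+(0)\in(0,1)$. So $F$ is a distribution function. We next check that $0<F<1$.

By (4), $\Lambda_n'\ge f_0/(MF_+)$. Statement (b) then gives, for each $t$, a point $y$ with $\Lambda_n(y)\le t$ for all $n$. Hence $F(t)\ge F_+(y)>0$. If there were a smallest $t$ with $F(t)=1$, we would have $(F*G)(t)<1$, contradicting (6).

The function $F*G$ is $C^1$ with derivative $\int g(t-t')dF(t')$, because $F$ has no atoms and $g$ is bounded with at most two discontinuities. By (6), $F$ is $C^1$ and

$$f(t)=K'\big((F*G)(t)\big)\int g(t-t')f(t')\,dt'.\tag{7}$$

If $f(t)=0$, then $f$ vanishes on $(t-\bar u,t]$. Iterating, it vanishes on $(-\infty,t]$, which contradicts $F(t)>0$. So $f>0$, and $\Lambda=F^{-1}\circ F_+$ is a scale that solves (3) with $g$.

By (7) for $F_n$, the densities $f_n\le MK'(F_n*G_n)$ are locally uniformly bounded. Let $t_n\to t$. Weak convergence gives $\int g(t_n-t')dF_n(t')\to\int g(t-t')dF(t')$. For every large $R$,

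$$\left|\int(g_n-g)(t_n-t')\,dF_n(t')\right|\le\|g_n-g\|_1\sup_{[-R,t_n]}f_n+(M+\sup g)F_n(-R).$$

Letting $n\to\infty$ and then $R\to\infty$, (7) gives $f_n(t_n)\to f(t)$. Hence $F_n\to F$ in $C^1_{\rm loc}$, and the same holds for $\Lambda_n=F_n^{-1}\circ F_+$.

For the last claim, suppose the $F_n$ are bounded in $C^j_{\rm loc}$ for some $j\ge1$. Then

$$(F_n*G_n)^{(j+1)}(t)=\sum_{l<j}\tilde g_n^{(l)}(0)F_n^{(j-l)}(t)+\int_0^\infty\tilde g_n^{(j)}(u)f_n(t-u)\,du+\int F_n^{(j)}(t-u)\,d\gamma_n(u)$$

is continuous and locally uniformly bounded. Since $K$ is now smooth on $(0,1)$, (6) shows that the $F_n$ are bounded in $C^{j+1}_{\rm loc}$. By induction and Arzelà–Ascoli, $F_n\to F$ in every $C^k_{\rm loc}$. Because $f>0$, the same is true of $\Lambda_n$. ∎

The next lemma is a Liouville theorem, proved by a Doeblin coupling.

**Lemma 4.** *Let $q(z,\cdot)$, $z\le0$, be a measurable family of probability densities on $(0,\infty)$. Suppose $q(z,w)\le Le^{-w}$ for all $w$, and $q(z,w)\ge1/L$ for $w\le w_0$, where $w_0>0$. If $D$ is continuous on $(-\infty,0]$, grows at most linearly, and satisfies $D(z)=\int D(z-w)q(z,w)\,dw$, then $D$ is constant.*

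*Proof.* Consider the Markov chain that moves from $z$ to $z-W$, with $W\sim q(z,\cdot)$. Each step exceeds $1/(2L)$ with conditional probability at least $1/2$. So the expected number of visits to any unit interval is at most $L_1=2\lceil2L\rceil$.

For $\ell<z$, let $\pi_{z,\ell}$ be the law of the first position in $(-\infty,\ell]$, starting from $z$. Summing over the unit interval from which the last step is taken,

$$\pi_{z,\ell}\big((-\infty,\ell-w]\big)\le\sum_{j\ge0}L_1Le^{-j-w}\le L_2e^{-w},\qquad L_2=2LL_1.\tag{8}$$

The values of $D$ along the chain form a martingale. By (8) and linear growth, the stopped martingale is dominated by an integrable variable. Hence $D(z)=\int D\,d\pi_{z,\ell}$.

We claim that $\pi_{z,\ell}\ge\alpha\,\mathrm{Unif}[\ell-w_0/2,\ell]$ for some $\alpha\in(0,1/2]$ that does not depend on $z$ or $\ell$. Choose $R$ with $L_2e^{-R}\le1/2$. By (8) at level $\ell+R$, the chain visits $(\ell,\ell+R]$ with probability at least $1/2$. From there, at most $\lceil4R/w_0\rceil$ steps with lengths in $[w_0/4,w_0/2]$ bring it into $(\ell,\ell+w_0/2]$. Each such step has conditional probability at least $w_0/(4L)$. The next position has density at least $1/L$ on $[\ell-w_0/2,\ell]$. This proves the claim.

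Let $\omega(\ell)$ be the oscillation of $D$ on $[\ell,0]$. For $\nu\in(0,1)$, the quantity $\Omega=\sup_{\ell\le0}e^{\nu\ell}\omega(\ell)$ is finite. Take $z_1,z_2\in(\ell,0]$. Remove the common uniform part from $\pi_{z_1,\ell}$ and $\pi_{z_2,\ell}$, and draw $Z_1,Z_2$ from the normalized remainders. By (8), the variable $O=\ell-\min(Z_1,Z_2)$ satisfies $P(O>w)\le2L_2e^{-w}/(1-\alpha)$. Therefore

$$|D(z_1)-D(z_2)|\le(1-\alpha)\,E\,\omega(\ell-O)\le\Omega e^{-\nu\ell}\left(1-\alpha+\frac{2L_2\nu}{1-\nu}\right).$$

For small $\nu$, the last factor is below one. Taking suprema over $z_1$, $z_2$ and $\ell$ gives $\Omega=0$. ∎

### A.3 Proof of Theorem 3.1

That (c) implies (a) is immediate.

*(a) implies (b).* We have $\Delta=A>0$. Suppose the integral in (b) is finite. Then $F_0(y)/F_+(y)\le\int_{-\infty}^yf_0/F_+\to0$ as $y\to-\infty$.

Fix $u\in(0,\bar u)$ and write $t=\Lambda(y)$. Since $G(u)F(t-u)\le F_0(y)$, we have $F(t-u)\le F(t)/2$ for all sufficiently negative $y$. For those $y$, $N(y)\ge\frac12F_+(y)\min_{[0,u]}g$. By (4), $\Lambda'$ is then at most a constant multiple of $f_0/F_+$, so it is integrable at $-\infty$. This contradicts the fact that $\Lambda$ is onto.

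*(b) implies (c).* For regular $g$, apply Lemma 2 with $a_-=a_+$ and $\Psi=0$.

For general $g$, choose continuous compactly supported densities $\hat g_n\le2\sup g$ on $[0,\infty)$ that converge to $g$ in $L^1$. The densities $g_n=(1-1/n)\hat g_n+e^{-u}/n$ are regular, uniformly bounded, and converge to $g$ in $L^1$. Lemma 3 then gives a scale for $g$.

*Uniqueness.* Let $\Lambda_1$ and $\Lambda_2$ solve (3) with the same $g$, and put $D=\Lambda_1-\Lambda_2$. For $y'<y$, let $u_j=\Lambda_j(y)-\Lambda_j(y')$ and

$$k(y,y')=\int_0^1g\big(ru_1+(1-r)u_2\big)\,dr .$$

Then $G(u_1)-G(u_2)=k(y,y')(D(y)-D(y'))$. Subtracting the two versions of (3) gives

$$\int_{-\infty}^yk(y,y')\big(D(y)-D(y')\big)\,dF_+(y')=0.\tag{9}$$

Here $0\le k\le\sup g$, and $k(y,y')>0$ for $y'$ close to $y$.

By Assumption 3, there are $y_0$ and $\vartheta\in(0,1)$ with $F_0\le\vartheta F_+$ on $(-\infty,y_0]$. Choose $w_0>0$ with $\vartheta e^{w_0}<1$. For $y'<y\le y_0$, use the coordinates

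$$z=\log\frac{F_+(y)}{F_+(y_0)},\qquad w=\log\frac{F_+(y)}{F_+(y')}.$$

Equation (3) implies $G(u_j)F_+(y')\le F_0(y)$. So whenever $w\le w_0$,

$$u_j\le u^*:=G^{-1}(\vartheta e^{w_0})<\bar u .$$

Consequently $D$ grows at most linearly in $z$, and $k\ge\min_{[0,u^*]}g>0$ for $w\le w_0$. Since $dF_+(y')=F_+(y)e^{-w}dw$, equation (9) has the form in Lemma 4, with $q$ proportional to $ke^{-w}$. The bounds on $k$ give the required bounds on $q$. Thus $D$ equals a constant $d$ on $(-\infty,y_0]$.

Suppose $D(y_1)>d$ for some $y_1$. Let $y$ be the smallest maximizer of $D$ on $(-\infty,y_1]$. Then $D(y)>D(y')$ for all $y'<y$, so the left side of (9) is positive, a contradiction. The case $D(y_1)<d$ is symmetric. ∎

### A.4 Proof of Theorems 4.1 and 5.1

Fix a convex, nonincreasing $C^\infty$ function $\chi$ on $[0,\infty)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Given a regular density $g$ with hazard rate $h$, let $g_{a,\delta}$ be the density with hazard rate

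$$h_{a,\delta}(u)=h(u)\,a^{\chi(u/\delta)}.$$

**Lemma 5.** *Suppose Assumptions 1 and 2 hold and $c\le h\le C$. Let $b>0$, and let $0<a_-<a_+$ satisfy*

$$\frac{BC}{a_+h(0)}<b<\frac{Bc}{a_-h(0)}.$$

*For all small $\delta$, there are $a_\delta\in[a_-,a_+]$ and a scale $\Lambda_\delta$ such that $(\Lambda_\delta,g_{a_\delta,\delta})$ solves (3) and $b(\Lambda_\delta,g_{a_\delta,\delta})=b$.*

*Proof.* The hazard rates $h_{a,\delta}$ lie in $[c',C']$, where $c'=c\min(1,a_-)$ and $C'=C\max(1,a_+)$. On $\mathcal S(c',C')\times[a_-,a_+]$, define

$$\Psi(\Lambda,a)=\frac{\kappa}{a\,h(0)}\int\frac{\Delta f_+}{f_0}\,\bar h_{\Lambda,a}\,dy-b,$$

where $\bar h_{\Lambda,a}$ is formed from $g_{a,\delta}$. The function $\Delta f_+/f_0$ is integrable by Assumption 2(i), so $\Psi$ is continuous.

Put $V_y=\Lambda_e(y)-\Lambda_e(Y_+)$. In the average $\bar h_{\Lambda,a}(y)$, the total weight on arguments $u\le\delta$ is at most

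$$\pi_\delta(y)=\min\left\{1,\ \frac{P(0\le V_y\le C'\delta)}{E\big[\mathbf 1\{V_y>0\}\,e^{-(C'/c')V_y}\big]}\right\}.\tag{10}$$

This bound does not depend on $(\Lambda,a)$, and it tends to zero for each $y$ as $\delta\downarrow0$. Since $h_{a,\delta}=h$ beyond $\delta$,

$$c(1-\pi_\delta)\le\bar h_{\Lambda,a}\le C+C'\pi_\delta .$$

By dominated convergence, $\Psi(\cdot,a_-)>0>\Psi(\cdot,a_+)$ for all small $\delta$. Lemma 2 and equation (5) complete the proof. ∎

*Outer bounds.* Lemma 1(a) gives $b>0$ in every structure that rationalizes the data. A log-concave density has a nondecreasing hazard rate, and a log-convex density on $[0,\infty)$ has a nonincreasing one (Bagnoli and Bergstrom, 2005).

If $h$ is nondecreasing, then $\bar h\ge h(0)$, so $b\ge b(\Lambda,g)\ge B$ by (5). In cases (ii) and (iii) of Theorem 5.1, $h$ is bounded, so $b=b(\Lambda,g)$. The stated bounds then follow from (5). They are strict in case (iii), because $h$ is continuous at zero and the weights in $\bar h(y)$ charge every interval $[0,u]$ with $u>0$.

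*Attainment.* By Lemma 2 and (5), the standard exponential density gives $b=B$, and it satisfies all the restrictions.

For $b\ne B$, apply Lemma 5 with $h\equiv1$. Choose $[a_-,a_+]$ to be a short interval that contains $B/b$ in its interior and excludes 1. In case (iii), choose it inside $[1/\Gamma,\Gamma]$. The resulting density satisfies

$$\log g_{a,\delta}(u)=\chi(u/\delta)\log a-\int_0^uh_{a,\delta}.$$

If $b>B$, then $a<1$, so $h_{a,\delta}$ is nondecreasing and $g_{a,\delta}$ is log-concave. If $b<B$, then $a>1$, so $h_{a,\delta}$ is nonincreasing and $g_{a,\delta}$ is log-convex. In both cases $h_{a,\delta}(u)/h_{a,\delta}(0)$ lies between $1$ and $1/a$. Lemma 1(b) turns each solution into a linear structure with the required value of $b$. ∎

### A.5 Proof of Theorem 4.2

Statement (b) of Theorem 3.1 holds, because (3) has a solution. For $\eta\in(0,1)$, put

$$g^\eta(u)=(1-\eta)g_0(u)+\eta\lambda e^{-\lambda u}.$$

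Both $g^\eta$ and its survival function lie between positive multiples of $e^{-\lambda u}$, so $g^\eta$ is regular. Let $\Lambda^\eta$ be its scale. As $\eta\downarrow0$, Lemma 3 shows that every subsequence of $\Lambda^\eta$ has a further subsequence that converges to a solution for $g_0$. By uniqueness, that solution is the identity. Hence $\Lambda^\eta\to\mathrm{id}$ in $C^1_{\rm loc}$.

Now fix $\eta$, and let $h$ be the hazard rate of $g^\eta$. Apply Lemma 5 with $a_-$ small enough and $a_+$ large enough. We obtain solutions $(\Lambda_\delta,g_{a_\delta,\delta})$ whose value (5) is exactly $b$, where

$$g_{a,\delta}(u)=g^\eta(u)\,a^{\chi(u/\delta)}\exp\left(-\int_0^uh(v)\big(a^{\chi(v/\delta)}-1\big)dv\right).\tag{11}$$

The factor multiplying $g^\eta$ is bounded uniformly over $a\in[a_-,a_+]$ and $\delta\le1$. It tends to one for each $u>0$, uniformly in $a$. So the densities $g_{a_\delta,\delta}$ are uniformly bounded and converge to $g^\eta$ in $L^1$. By Lemma 3 and uniqueness, $\Lambda_\delta\to\Lambda^\eta$ in $C^1_{\rm loc}$.

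Let $\eta_n\downarrow0$, and choose each $\delta_n$ small enough. Lemma 1(b) then gives the required sequence of structures.

In the smooth case, the second part of Lemma 3 applies to both limits. For the first, the derivatives of $g^\eta$ are bounded uniformly in $\eta$. For the second, (11) gives $g_{a_\delta,\delta}=\theta_\delta g^\eta+\gamma_\delta$, with constants $\theta_\delta\to1$ and $\gamma_\delta$ supported in $[0,\delta]$. On that interval, (11) is the product of a bounded monotone function and two uniformly bounded, uniformly Lipschitz functions. The variation of $\gamma_\delta$ is therefore bounded. Both limits hold in every $C^k_{\rm loc}$, and the same diagonal choice completes the proof. ∎

### A.6 Proof of Proposition 4.1

(i) As $y\to-\infty$, the law of $y-Y_+$ given $Y_+\le y$ concentrates at zero. Since $\Lambda$ is Lipschitz and $g$ is bounded and right-continuous at zero, $N(y)/F_+(y)\to g(0)$. By (4),

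$$f_0(y)/F_+(y)=(g(0)+o(1))\,\Lambda'(y).$$

The same argument on the recorded scale gives $f_0/F_+\to g_0(0)$. Hence $|\log(g_0(0)/g(0))|\le\eta$. By Lemma 1(a), $b/b_0=(g_0(0)/g(0))\,E[1/\Lambda'(Y_+)]$, and the claim follows.

(ii) Let $\lambda_0$ be the constant hazard rate of $g_0$. Then $\Lambda_e(y)=\lambda_0y$ by (4). Apply Lemma 5 with $h\equiv\lambda_0$. This gives $\Lambda_\delta'=\lambda_0/\bar h$, with $|\bar h-\lambda_0|\le C'\pi_\delta$.

If $\log f_+$ has Lipschitz constant $\ell$, then $e^{-\ell v}\le f_+(y-v)/f_+(y)\le e^{\ell v}$ for $v\ge0$. The numerator in (10) is thus at most a constant times $\delta f_+(y)$. The denominator is at least a positive constant times $f_+(y)$. Hence $\sup_y\pi_\delta(y)=O(\delta)$, and $\sup_y|\Lambda_\delta'-1|\to0$. The convergence of the densities follows from (11). ∎

### A.7 Proof of Proposition 4.2

Let $\mu$ be the common mean, and suppose both hazard rates lie in $[c,C]$. Applying (4) to $\Lambda_\rho$ and to the identity shows that $c/C\le\Lambda_\rho'\le C/c$.

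Take any $\rho_n\downarrow0$ and $y_n\to y$, and put

$$\Theta_n(v)=\frac{\Lambda_{\rho_n}(y_n+\rho_nv)-\Lambda_{\rho_n}(y_n)}{\rho_n}.$$

Along a subsequence, $\Theta_n$ converges locally uniformly to an increasing bi-Lipschitz function $\Theta$. Writing $A=\Delta$ for both solutions at the point $y_n+\rho_nv$ gives

$$\int_{-\infty}^v\bar G\big(\Theta_n(v)-\Theta_n(v')\big)f_+(y_n+\rho_nv')\,dv'=\int_{-\infty}^v\bar G_0(v-v')f_+(y_n+\rho_nv')\,dv'.$$

Both survival functions are at most $e^{-cu}$, and $f_+$ is bounded. By dominated convergence, $\int_{-\infty}^v\bar G(\Theta(v)-\Theta(v'))dv'=\mu$ for all $v$. With $W=\Theta^{-1}$, a change of variables and Fubini's theorem turn this into

$$W(t)-\int W(t-u)g(u)\,du=\mu\qquad\text{for all }t.$$

For each $r$, the function $\phi=W(\cdot+r)-W$ is bounded and continuous, and satisfies $\phi(t)=\int\phi(t-u)g(u)du$. By the theorem of Choquet and Deny (1960), every bounded continuous solution of this equation is constant when $g$ is a probability density. So $W$ is affine. The last display makes its slope equal to one, and hence $\Theta(v)=v$.

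By (4) and dominated convergence,

$$\Lambda_{\rho_n}'(y_n)=\frac{\int_0^\infty g_0(u)f_+(y_n-\rho_nu)\,du}{\int_0^\infty g(-\Theta_n(-u))f_+(y_n-\rho_nu)\,du}\to1 .$$

The sequences were arbitrary, so $\Lambda_\rho'\to1$ locally uniformly. The ratio in the proposition equals $(g_0(0)/g(0))\int f_+/\Lambda_\rho'$, and bounded convergence gives its limit. ∎

### A.8 Proof of Corollary 5.1

Divide (2) by $|\sigma'|$, so that $\sigma(x)=-x$. Then $g$ is the known density of $-X^*$ given $X=0$. By Theorem 3.1, equation (3) determines $\Lambda$ up to an additive constant. By (2) and (S3), $Y(0)$ given $X=x$ has the law of $\Lambda^{-1}(\Lambda(Y_+)-x)$, which does not depend on that constant. This identifies $s$, and hence AME and $\mathrm{ATT}(x)$. ∎
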